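\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small Reconstruction Loss Certifies Recovery\\ Only Below a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the reconstruction loss of an autoencoder must be to guarantee that it has learned the generative model. We study the two-layer ReLU autoencoder with $m$ shared unit-norm weight vectors, on a mixture of $m$ Gaussians with orthonormal means in the high-dimensional limit. With zero bias there is an all-or-nothing threshold at loss $1/(2m)$ above the noise floor. At any fixed fraction of this value, the worst-case squared error per neuron is $\Theta(m^{-1/4})$. At the value itself, the weights can be asymptotically orthogonal to every mean. The extremal examples come from generalized quadrangles and projective planes, and the planes give strict local minima that attract normalized gradient descent. With bias $-\beta$, the best constant in the inequality between excess loss and squared error per neuron is $\Theta(1/m+\beta^{4/3})$.
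\end{abstract}

\section{Introduction}

\subsection{Motivation}

Nguyen, Wong and Hegde~\cite{NWH18} showed that a weight-sharing autoencoder, trained by gradient descent with column normalization, recovers the means of a Gaussian mixture when it starts close to them. Their experiments also contain an observation that their theory does not cover. From a random or PCA initialization, the reconstruction loss became small although the weights did not approach the means.

The loss can be measured from data, while the distance to the ground truth cannot. This suggests a question about the objective itself: \emph{how small must the loss be before it proves that the model has been learned?} For untied or very wide networks, small loss is known to prove little~\cite{Tang,NWH19}. The architecture of~\cite{NWH18} is much more rigid, since it has shared weights, unit-norm columns and one neuron per component. For orthonormal means, we will see that its only global minimizers are the correct ones. One might therefore expect a small constant loss to force a small constant error.

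\subsection{Our contributions}

We show that this expectation is wrong, and we find the correct relation between loss and error. Throughout, the loss is measured above the noise floor. Our main result is:
\begin{quote}
\emph{Every zero-bias autoencoder with loss at most $(1-\epsilon)/(2m)$ has learned almost all of the $m$ means, while an autoencoder with loss $1/(2m)$ may have learned none of them.}
\end{quote}
The value $1/(2m)$ is the loss of a network that represents $m-1$ means exactly and outputs zero on the last one. So a network that misses every mean can have a smaller loss than a network that misses only one.

We complete this picture in three ways. (i) Below the threshold we determine the order of the worst-case error, which grows as the $3/4$ power of the loss. (ii) We show that there are strict local minima just below the threshold that are nearly orthogonal to all the means. With a small enough step size, the update rule of~\cite{NWH18} converges to them linearly from nearby starting points. (iii) We determine the effect of a negative bias $-\beta$. It makes the guarantee independent of $m$, with optimal constant of order $\beta^{4/3}$.

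\subsection{Techniques}

In the basis of the means, a weight matrix $U$ has small loss when $U\,\relu(U)^T\approx I$. Taking the trace shows that $\relu(U)$ is close to an orthogonal matrix. A non-negative orthogonal matrix is a permutation, but this fact is not stable in high dimension. The incidence matrix of a projective plane has only one outlying singular value, and small negative weights can cancel it without ever reaching the hidden layer.

Our upper bounds show that this cancellation has a price. We sort the neurons by whether they have a large entry. Those that do are controlled by counting triangles in the weighted graph defined by the weights, which gives the exponent $3/4$. For the others, a count of closed walks of length four forces large singular values, and we charge these to a partial trace of the residual. An estimate on angles keeps the constant in this step exact. With a bias, we also show that the column deficits are square-summable and that the singular values can be truncated at $\beta^{-1/3}$.

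\subsection{Comparison with prior work}

The guarantees of~\cite{Ran,NWH18} concern a neighborhood of the ground truth. Later work on sparse autoencoders analyzes exact minimizers~\cite{Cui} or a specific training procedure with adaptive biases~\cite{Chen}. Our bounds apply to every weight matrix, however it was obtained. The effect of negative biases on the code was discussed earlier in~\cite{KMK}.

Several papers show that loss and recovery can disagree. Tang et al.~\cite{Tang} exhibit zero loss without recovery for untied weights. Nguyen, Wong and Hegde~\cite{NWH19} show that very wide tied networks have small loss at random initialization. Conde Mendes et al.~\cite{Mendes} give a spiked model in which the network that finds more structure has the larger test loss. In our setting the global minimizers are correct, and we locate the level of loss at which the disagreement begins. We know of no earlier threshold of this kind.

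For orthogonal weights and whitened non-negative sources, the principle that zero rectified reconstruction error identifies a permutation is due to Plumbley~\cite{Plumbley}; see also~\cite{OP}. Chen, He and Zhang~\cite{CHZ} bound the distance to the non-negative orthogonal matrices, with tight exponents and dimension-dependent constants. Our question concerns that dependence on dimension, for a loss that does not constrain the weights to be orthogonal.

Two ingredients are borrowed. Counting four-cycles, with projective planes as the extremal case, goes back to~\cite{KST,Reiman}. Two-valued orthogonal matrices built from projective planes appear in Banica, Nechita and \.Zyczkowski~\cite{BNZ}. Up to sign they are nearly non-negative and have small entries, and we claim no novelty for that phenomenon. The matrix that attains our threshold is a non-orthogonal relative of theirs.

\section{Preliminaries}

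\paragraph{Notation} For a matrix $M$, we write $M_i$ for column $i$, $M_B$ for the columns in a set $B$, and $M_{GB}$ for the block with rows $G$ and columns $B$. The singular values are $s_1(M)\ge s_2(M)\ge\cdots$, and $\norm M=s_1(M)$. The Frobenius inner product is $\ip{\cdot}{\cdot}$, the entrywise product is $\circ$, and $J=\one\one^T$ is the all-ones matrix. We write $e_j$ for the standard basis vectors and $u_+=\max(u,0)$. For square $M$, $\dist(M)$ is the Frobenius distance from $M$ to the permutation matrices. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. The standard matrix inequalities that we use can be found in~\cite{Bhatia}.

\subsection{Two-Layer Autoencoders}

Let $n\ge m\ge2$, and let $\cW$ be the set of $n\times m$ matrices with unit-norm columns. The autoencoder with weights $W\in\cW$ and common bias $-\beta$, where $0\le\beta\le1/2$, maps $y\in\R^n$ to
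\[
\hat y=W\,\relu(W^Ty-\beta\one).
\]

\subsection{Generative Model}

Samples have the form $y=A^*_j+\eta$, where $j$ is uniform on $[m]$ and $\eta\sim\mathcal N(0,\sigma_\eta^2I)$ is independent of $j$. The means have unit norm and satisfy $|\ip{A^*_i}{A^*_j}|\le\mu/\sqrt n$ for $i\ne j$. In the regime of~\cite{NWH18}, $m$ is fixed, $n\to\infty$, $\mu=o(\sqrt n)$ and $\sigma_\eta=O(1/\sqrt n)$. The means then become orthonormal, and the noise only adds a constant to the loss. We therefore fix $A\in\R^{n\times m}$ with \emph{orthonormal} columns and study
\[
L_\beta(W)=\frac1{2m}\sum_{j=1}^m\norm{A_j-W\,\relu(W^TA_j-\beta\one)}^2 .
\]
The following lemma, proved in Appendix~\ref{app:aux}, makes this reduction quantitative.

\begin{Lemma}\label{lem:transfer}
Let $A$ be an orthonormal polar factor of $A^*$, and let $\xi^2=m^2\mu^2/n+m\sigma_\eta^2$. Then $\fro{A^*-A}\le\xi$, and for all $W\in\cW$,
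\[
\Bigl|\tfrac12\E\norm{y-\hat y}^2-\tfrac12n\sigma_\eta^2-L_\beta(W)\Bigr|\le m\xi(2+\xi).
\]
\end{Lemma}

In particular, the threshold below has the same location for the noisy incoherent model whenever $m^2\xi\to0$. For $\sigma_\eta=O(1/\sqrt n)$, it suffices that $n/((1+\mu^2)m^6)\to\infty$.

\begin{Definition}[Recovery error]
Let $d(W)=\min_\Pi\fro{W-A\Pi}$, where $\Pi$ ranges over permutation matrices. The worst-case error at level $\ell$ is
\[
D(m,\ell)=\max\bigl\{d(W)^2:\ W\in\cW,\ L_0(W)\le\ell/(2m)\bigr\}.
\]
\end{Definition}

The squared error per neuron is $d(W)^2/m$. It equals $2$ when the weights are orthogonal to all the means. All our bounds are uniform in $n\ge m$. We first state the results informally.

\begin{Theorem}[informal]
With zero bias, the worst-case error per neuron tends to $0$ as $m\to\infty$ for every fixed $\ell<1$, and it tends to $2$ for $\ell=1$.
\end{Theorem}

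\begin{Theorem}[informal]
With bias $-\beta$, the error per neuron is at most a constant times the excess loss divided by $1/m+\beta^{4/3}$, and this cannot be improved.
\end{Theorem}

\section{Zero Bias}

\begin{Theorem}[Recovery threshold]\label{thm:threshold}
There are absolute constants $0<c_0<1\le C_0$ such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Local regime: if $0<\ell\le c_0/m$, then $D(m,\ell)=\Theta(\ell)$.
\item Below the threshold: for every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, if $C_0/m\le\ell\le1-\epsilon$, then
\[
\Omega\bigl((m\ell)^{3/4}\bigr)\le D(m,\ell)\le C_\epsilon(m\ell)^{3/4}.
\]
\item At and above the threshold: if $\ell\ge1$, then $D(m,\ell)=(2+o(1))m$ as $m\to\infty$.
\end{enumerate}
\end{Theorem}

Parts (i) and (ii) are proved in Appendix~\ref{app:threshold}. We prove (iii) here, since its construction is used again below.

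\begin{proof}[Proof of Theorem~\ref{thm:threshold} (iii)]
For a prime power $q$, let $N$ be the incidence matrix of a projective plane of order $q$. It is a $0/1$ matrix of size $v=q^2+q+1$, its rows and columns sum to $q+1$, and $NN^T=N^TN=qI+J$. Define
\begin{equation}\label{eq:plane}
U_q=\frac1{\sqrt{q+2}}\Bigl(N-\frac1q(J-N)\Bigr),
\qquad\text{so that}\qquad
U_qN^T=\frac{q+1}{\sqrt{q+2}}\,I .
\end{equation}
Each column has squared norm $(q+1+q^2/q^2)/(q+2)=1$. Since $\relu(U_q)=N/\sqrt{q+2}$, we get $I-U_q\relu(U_q)^T=I/(q+2)$. If $v\le m$, the matrix $W=A(U_q\oplus I_{m-v})$ therefore satisfies
\[
2mL_0(W)=\frac{q^2+q+1}{(q+2)^2}<1,
\qquad
d(W)^2\ge2v\Bigl(1-\frac1{\sqrt{q+2}}\Bigr).
\]
By the prime number theorem we can take $v=(1-o(1))m$.

Conversely, for any $W\in\cW$, the average of $\ip{W}{A\Pi}$ over all $\Pi$ is $\one^TA^TW\one/m\ge-\norm W\ge-\sqrt m$. Hence $d(W)^2\le2m+2\sqrt m$.
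\end{proof}

The example also shows that column normalization is needed for identifiability. Multiplying $U_q$ by $\sqrt{(q+2)/(q+1)}=1+O(v^{-1/2})$ makes the loss exactly zero.

These configurations can also trap the training algorithm. The update of~\cite{NWH18} is
\begin{equation}\label{eq:update}
W^{s+1}=\mathrm{normalize}\bigl(W^s-\zeta\nabla L_{\beta^s}(W^s)\bigr),
\qquad \beta^{s+1}=\beta^s/C,
\end{equation}
where $C>1$ and each column is normalized separately.

\begin{Theorem}[Spurious attractors]\label{thm:attractor}
Let $q$ be a sufficiently large prime power and $m=q^2+q+1$. Then $L_0$ has a strict local minimum $W^\circ$ on $\cW$ with
\[
L_0(W^\circ)<\frac1{2m}
\qquad\text{and}\qquad
\max_{i,j}|\ip{W^\circ_i}{A_j}|\le q^{-1/2}.
\]
For every $0<\zeta\le m/q$ and $C>1$, the iteration~\eqref{eq:update} converges linearly to $W^\circ$ whenever $W^0\in\cW$ is close enough to $W^\circ$ and $\beta^0\ge0$ is small enough.
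\end{Theorem}

The proof is in Appendix~\ref{app:attractor}. The experiments in~\cite{NWH18} use $m=10$ and the larger step $\zeta=m$, and we do not claim that those runs reached these particular points.

\section{Negative Bias}

In~\cite{NWH18}, a negative bias is used to make the support of the code correct, and it is then sent to zero during training. The bias has a second effect: it controls how much the loss says about the weights. Note that $L_\beta(A)=\beta^2/2$.

\begin{Theorem}[Growth of the loss]\label{thm:bias}
Uniformly over $m\ge2$ and $0\le\beta\le1/2$,
\[
\inf_{W\in\cW,\ d(W)>0}\ \frac{L_\beta(W)-L_\beta(A)}{d(W)^2/m}=\Theta\Bigl(\frac1m+\beta^{4/3}\Bigr).
\]
In particular, the global minimizers of $L_\beta$ on $\cW$ are exactly the matrices $A\Pi$.
\end{Theorem}

As the bias shrinks, the guarantee weakens like $\beta^{4/3}$ until $\beta$ reaches order $m^{-3/4}$. The theorem does not depend on the bias used in training. One can evaluate any trained network at $\beta=1/2$ and obtain the dimension-free bound $d(W)^2/m=O(L_{1/2}(W)-1/8)$.

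The lower bound on the infimum is proved in Appendix~\ref{app:bias}. The upper bound is short and explains the exponent.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bias}]
Let $q_0=\min(\sqrt m/2,\beta^{-2/3})$. If $q_0<2$, then $1/m+\beta^{4/3}\ge1/16$. In this case $W=(-A_1,A_2,\dots,A_m)$ gives a ratio of at most $1/4$, which suffices.

Otherwise let $q$ be the largest power of two with $q\le q_0$, and take $W=A(U_q\oplus I_{m-v})$. Then $\relu(U_q-\beta J)=((q+2)^{-1/2}-\beta)_+N$. By~\eqref{eq:plane}, each of the first $v$ means has a residual of norm at most $1/(q+2)+\beta\sqrt{q+2}$. The other means have residual norm $\beta$, as they do for $W=A$. Since $d(W)^2\ge v$, the ratio is at most
\[
\tfrac12\bigl(1/q+\beta\sqrt{2q}\bigr)^2=O(1/m+\beta^{4/3}).\qedhere
\]
\end{proof}

\paragraph{Conclusions}
For the normalized weight-sharing autoencoder on a Gaussian mixture, the loss certifies recovery below $1/(2m)$ and not above it, and a negative bias removes the dependence on $m$. Our analysis assumes equal mixing weights, nearly orthonormal means and one neuron per component. It leaves open the width of the transition at $\ell=1$, and the same question for the two overcomplete sparse coding models of~\cite{NWH18}.

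\appendix

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

We begin with notation and claims that hold for every $\beta\in[0,1/2]$. After a rotation, $A=\binom{I}{0}$ and $W=\binom UV$ with $U\in\R^{m\times m}$. Let $p(u)=(u-\beta)_+/(1-\beta)$, applied entrywise, and set
\[
P=p(U),\qquad R=U-P,\qquad E=I-UP^T,\qquad
\rho^2=\fro{A-WP^T}^2=\fro E^2+\fro{VP^T}^2 .
\]
The entries of $P$ lie in $[0,1]$. Define
\[
\tau_i=1-\ip{U_i}{P_i},\qquad \tau=\sum_i\tau_i,\qquad \psi_i=\sum_jP_{ji}(1-P_{ji}).
\]
Let $P=SQ$ be a polar decomposition, with $S\succeq0$ and $Q$ orthogonal, and put $Y=P-Q$. Permuting the columns of $W$ does not change $E$, $\rho$, $\tau$ or $d(W)$.

\begin{Claim}\label{cl:basic}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $\tau_i=\norm{V_i}^2+\norm{R_i}^2+\beta\psi_i$, and $1-\norm{P_i}^2=\tau_i+\beta\psi_i\in[\tau_i,2\tau_i]$.
\item $\tau=\tr E\le\sqrt m\,\rho$, and $(PP^T)_{jj}\le1-E_{jj}$.
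\item $2mL_\beta(W)=m\beta^2+2\beta(1-\beta)\tau+(1-\beta)^2\rho^2$.
\item $d(W)\le\dist(P)+\sqrt\tau$, and $\fro Y\le\rho+\sqrt\tau$.
\end{enumerate}
\end{Claim}

\begin{proof}
If $P_{ji}>0$, then $R_{ji}=\beta(1-P_{ji})$. Hence $P\circ R$ is non-negative and $\ip{P_i}{R_i}=\beta\psi_i$. Together with $\norm{U_i}^2+\norm{V_i}^2=1$, this gives (a) and (b). For (c), expand
\[
2mL_\beta(W)=\fro{\beta A+(1-\beta)(A-WP^T)}^2.
\]
The first part of (d) follows from $\fro R^2+\fro V^2\le\tau$. For the second, write $P=\sum_ks_ku_kv_k^T$ and $Q=\sum_ku_kv_k^T$. From $I-E=PP^T+RP^T$ we get
\[
s_k^2-1=-u_k^TEu_k-s_k\,u_k^TRv_k .
\]
Dividing by $s_k+1$ gives $|s_k-1|\le|u_k^TEu_k|+|u_k^TRv_k|$. Thus $\fro Y\le\fro E+\fro R$.
\end{proof}

For any entrywise non-negative matrix $X$, dropping cross terms gives
\begin{equation}\label{eq:four}
\sum_{j\ne l}(XX^T)_{jl}^2\ge\sum_i\sum_{j\ne l}X_{ji}^2X_{li}^2
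\ge\sum_i\norm{X_i}^2\Bigl(\norm{X_i}^2-\max_jX_{ji}^2\Bigr).
\end{equation}

\begin{Claim}\label{cl:nonneg}
If $X$ is square and entrywise non-negative, then $\dist(X)\le16\fro{XX^T-I}$.
\end{Claim}

\begin{proof}
Let $\alpha=\fro{XX^T-I}=\fro{X^TX-I}$. Let $a_i=X_{j(i),i}$ be a largest entry of column $i$, and put $n_i=\norm{X_i}^2$ and $g_i=n_i-a_i^2$. Then $\sum_i(1-n_i)^2\le\alpha^2$, and $\sum_in_ig_i\le\alpha^2$ by~\eqref{eq:four}. Considering $n_i\ge1/2$ and $n_i<1/2$ separately gives $g_i\le2n_ig_i+2(1-n_i)^2$, so $\sum_ig_i\le4\alpha^2$. Also $|1-a_i|\le|1-n_i|+\sqrt{g_i}$. Therefore
\[
\sum_i\norm{X_i-e_{j(i)}}^2=\sum_i\bigl(g_i+(1-a_i)^2\bigr)\le14\alpha^2 .
\]
At most $56\alpha^2$ columns have $a_i<1/2$. Among the others, at most $16\alpha^2$ share their index $j(i)$ with another one, since each such column gives an off-diagonal entry of $X^TX$ of size at least $1/4$. Reassigning at most $72\alpha^2$ indices thus makes $j$ a permutation. This moves the matrix with columns $e_{j(i)}$ by at most $12\alpha$, and $\sqrt{14}+12<16$.
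\end{proof}

The next claim is the triangle count.

\begin{Claim}\label{cl:anchor}
Let $\gamma>0$, and let $G$ be a set of columns such that each $i\in G$ has a row $j(i)$ with $P_{j(i),i}\ge\gamma$. Let $T$ agree with $P$ at these positions and vanish elsewhere, and suppose $\norm T\le2$. Let $\widetilde P$ be $P$ with any set of rows replaced by zeros. Then, with a constant depending only on $\gamma$,
\[
\sum_{i\in G}\norm{P_i-e_{j(i)}}^2=O\Bigl((1+\norm{\widetilde P})\fro Y^2+\fro{P-\widetilde P}^2+\tau\Bigr).
\]
\end{Claim}

\begin{proof}
Let $X$ agree with $\widetilde P$ at the positions $(j,i)$ with $i\in G$ and $j\ne j(i)$, and vanish elsewhere. By non-negativity, $\norm X\le\norm{\widetilde P}$ and $(PP^T)_{j,j(i)}\ge\gamma X_{ji}$. The matrix $XT^T$ has zero diagonal, so
\[
\gamma^2\fro X^2\le\ip{XT^T}{PP^T-I}
=\ip{XT^T}{QY^T+YQ^T+YY^T}
\le4\fro X\fro Y+2\norm{\widetilde P}\fro Y^2 .
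\]
Hence $\fro X^2=O((1+\norm{\widetilde P})\fro Y^2)$. Since $(1-a)^2\le1-a^2$ on $[0,1]$,
\[
\norm{P_i-e_{j(i)}}^2\le2\sum_{j\ne j(i)}P_{ji}^2+1-\norm{P_i}^2 .
\]
By Claim~\ref{cl:basic}(a), the sum over $G$ is at most $2\fro X^2+2\fro{P-\widetilde P}^2+2\tau$.
\end{proof}

\subsection{Case (i): The local regime}

\begin{Lemma}\label{lem:local}
There is $c_0\in(0,1)$ such that, for every $\beta\in[0,1/2]$, the bound $m\rho^2\le c_0$ implies $d(W)\le4\rho$. Moreover, $d(W)^2=O(m\rho^2)$ for all $W\in\cW$.
\end{Lemma}

\begin{proof}
We first show that $d(W)\le1/8$ implies $d(W)\le4\rho$. Permute the columns so that $d(W)=\fro{W-A}$, and put $\Delta=U-I$ and $\Delta'=P-I$. The function $p$ is $2$-Lipschitz and fixes $0$ and $1$, so $\fro{\Delta'}\le2\fro\Delta$. We have
\[
-E=\Delta+\Delta'^T+\Delta\Delta'^T.
\]
The diagonal entries of $\Delta$ and $\Delta'$ are all non-positive, so they do not cancel. For $i\ne j$, let $a=\Delta_{ij}$ and $b=\Delta_{ji}$. The corresponding entries of $\Delta+\Delta'^T$ are $a'=a+p(b)$ and $b'=b+p(a)$. If $ab\ge0$, then $|a|\le|a'|$ and $|b|\le|b'|$. If $a>0>b$, then $a=a'$ and $|b|\le|a'|+|b'|$, because $p(a)\le a$. The remaining case is symmetric. Thus
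\[
\fro\Delta\le\sqrt3\,\fro{\Delta+\Delta'^T}\le\sqrt3\bigl(\fro E+2\fro\Delta^2\bigr),
\]
and $\fro\Delta\le1/8$ gives $\fro\Delta\le4\fro E$. Also $s_m(P)\ge3/4$, so $\fro V\le\frac43\fro{VP^T}$. Hence $d(W)\le4\rho$.

Now let $z=\sqrt m\,\rho$. If $\rho\ge1$, then $d(W)^2\le4m\le4z^2$. Otherwise $\rho^2\le z$, and Claim~\ref{cl:basic} gives $\fro Y\le2\sqrt z$. By Claims~\ref{cl:basic}(d) and~\ref{cl:nonneg},
\[
d(W)\le16\bigl(2\fro Y+\fro Y^2\bigr)+\sqrt z\le65(\sqrt z+z).
\]
If $z^2\le c_0$ and $c_0$ is small enough, this is at most $1/8$, so $d(W)\le4\rho$. If $z^2>c_0$, it is $O(z)$.
\end{proof}

For $\beta=0$ we have $\rho^2=2mL_0(W)$, so $D(m,\ell)\le16\ell$ when $\ell\le c_0/m$. For the lower bound, take $V=0$ and let $U$ rotate two coordinates by the angle $\phi\le\pi/4$ with $\sin^2\phi=\ell$. Then $E=UR^T$, so $\rho^2=\ell$, while $d(W)^2\ge4(1-\cos\phi)\ge2\ell$. \qed

\subsection{Case (ii): The upper bound}

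Here $\beta=0$ and $\rho^2\le\ell\le1-\epsilon$. In this subsection constants may depend on $\epsilon$. Put
\[
z=\sqrt{m\ell}\ge1,\qquad h=z^{3/2},\qquad \theta=\norm E\le\sqrt{1-\epsilon},\qquad \gamma=\sqrt{\epsilon/2}.
\]
We must show that $d(W)^2=O(h)$. Claim~\ref{cl:basic} gives $\tau\le z$, $\fro Y\le2\sqrt z$ and $\norm P\le3\sqrt z$. Let $G$ be the set of columns of $P$ that have an entry at least $\gamma$, and let $B$ be its complement.

\paragraph{Step 1: Columns in $G$ are recovered.}
Choose such an entry $(j(i),i)$ for each $i\in G$, and form $T$ as in Claim~\ref{cl:anchor}. The matrix $TT^T$ is diagonal, and its entries are at most $2$ by Claim~\ref{cl:basic}(b). Claim~\ref{cl:anchor} with $\widetilde P=P$, together with the bound on $\fro Y$, gives
\[
\sum_{i\in G}\norm{Q_i-e_{j(i)}}^2=O(h).
\]
The columns of $Q$ are orthonormal, so those with $\norm{Q_i-e_{j(i)}}<1/\sqrt2$ have distinct indices $j(i)$. There are only $O(h)$ other columns in $G$, and we reassign them to unused rows. After permuting the columns, we obtain
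\begin{equation}\label{eq:good}
\fro{Q_G-I_G}^2=O(h).
\end{equation}
By Claim~\ref{cl:basic}(d), $d(W)^2=O(h+|B|)$. It remains to prove that $|B|=O(h)$.

\paragraph{Step 2: Columns in $B$ force $Y_B$ to be large.}
Since $Q_BQ_B^T=I-Q_GQ_G^T$, equation~\eqref{eq:good} shows that the off-diagonal part of $Q_BQ_B^T$ has Frobenius norm $O(\sqrt h)$. By~\eqref{eq:four} and $\norm{P_i}^2=1-\tau_i$, the off-diagonal part of $P_BP_B^T$ has squared Frobenius norm at least $(1-\gamma^2)|B|-2\tau$. On the other hand,
\[
\fro{P_BP_B^T-Q_BQ_B^T}\le2\fro Y+\fro{Y_B}^2.
\]
Therefore
\begin{equation}\label{eq:Ylower}
\fro{Y_B}^2\ge\sqrt{(1-\gamma^2)|B|}-O(\sqrt h).
\end{equation}

\paragraph{Step 3: A large $Y_B$ forces a large residual.}
We claim that
\begin{equation}\label{eq:Yupper}
\tr(Q_B^TEQ_B)\ge(1-\theta^2/4)\fro{Y_B}^2-O(\sqrt z).
\end{equation}
Since $\theta<1$, the matrix $P$ is invertible and $U=(I-E)S^{-1}Q$. Define
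\[
Z=U-Q=Y+R,\qquad Z'=(S^{-1}-I)Q,\qquad Z''=(I-E)Z'=Z+EQ .
\]
Then $\fro Z\le3\sqrt z$, $\fro{Z''-Z}\le1$, and $\fro{Z'}\le\fro{Z''}/(1-\theta)=O(\sqrt z)$. From $-E=QY^T+ZQ^T+ZY^T$ we get
\begin{equation}\label{eq:trace}
\tr(Q_B^TEQ_B)=-\ip{Q_B}{Y_B}-\ip{Q_B}{Z_B}-\tr(Q_B^TZY^TQ_B).
\end{equation}
Using $Y=(S-I)Q$, we compute
\[
ZY^T=-(S-I)^2S^{-1}+E(S^{-1}-I).
\]
The first matrix on the right is negative semidefinite. Hence
\[
-\tr(Q_B^TZY^TQ_B)\ge-\fro E\fro{Z'}=-O(\sqrt z).
\]
Next, $\norm{Q_i+Z_i}^2\le1$, and $\norm{Q_i+Y_i}^2\le1-\norm{Z_i-Y_i}^2$ by Claim~\ref{cl:basic}(a). Expanding these two inequalities and summing over $B$ gives
\[
-\ip{Q_B}{Y_B}-\ip{Q_B}{Z_B}\ge\fro{Y_B}^2+\fro{Z_B}^2-\ip{Y_B}{Z_B}.
\]
To bound the last inner product, note that
\[
\ip{Y_B}{Z'_B}=-\tr\bigl(Q_B^T(S-I)^2S^{-1}Q_B\bigr)\le0,
\qquad
\fro{Z''_B-Z'_B}\le\theta\fro{Z'_B}.
\]
So $Z'_B$ makes an angle of at least $\pi/2$ with $Y_B$, and an angle of at most $\arcsin\theta$ with $Z''_B$. The triangle inequality for angles gives $\ip{Y_B}{Z''_B}\le\theta\fro{Y_B}\fro{Z''_B}$. This also holds if one of the matrices vanishes. Consequently
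\[
\ip{Y_B}{Z_B}\le\theta\fro{Y_B}\fro{Z_B}+2\fro Y\le\tfrac14\theta^2\fro{Y_B}^2+\fro{Z_B}^2+4\sqrt z .
\]
Substituting these bounds into~\eqref{eq:trace} proves~\eqref{eq:Yupper}.

\paragraph{Step 4: Comparison.}
By von Neumann's trace inequality and Cauchy--Schwarz,
\[
\tr(Q_B^TEQ_B)\le\sum_{k\le|B|}s_k(E)\le\theta+\sqrt{|B|(\ell-\theta^2)} .
\]
Combining this with~\eqref{eq:Ylower} and~\eqref{eq:Yupper} gives
\[
\Bigl[(1-\theta^2/4)\sqrt{1-\gamma^2}-\sqrt{\ell-\theta^2}\Bigr]\sqrt{|B|}\le O(\sqrt h).
\]
The two terms in the bracket lie in $[0,1]$. The difference of their squares is at least
\[
(1-\theta^2/2-\gamma^2)-(\ell-\theta^2)\ge\epsilon/2.
\]
So the bracket is at least $\epsilon/4$, and $|B|=O(h)$. \qed

\subsection{Case (ii): The lower bound}

For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. Its collinearity graph is strongly regular with parameters
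\[
v=(q+1)(q^3+1),\qquad k=q(q^2+1),\qquad \lambda_1=q-1,\qquad \lambda_2=q^2+1;
\]
see~\cite{PT}. That is, the graph is $k$-regular on $v$ vertices, and its adjacency matrix $\Gamma$ and the matrix $\bar\Gamma=J-I-\Gamma$ satisfy
\[
\Gamma^2=kI+\lambda_1\Gamma+\lambda_2\bar\Gamma,
\qquad
\bar\Gamma\Gamma=(k-1-\lambda_1)\Gamma+(k-\lambda_2)\bar\Gamma .
\]
Fix an integer $t\ge1$. For $c=x/q^2$ with $x\in[1,3]$, define
\[
c'=\frac c{1+c^2k/t},\qquad \nu=cc'k,\qquad w=\frac{cc'\lambda_2}{1+c(k-\lambda_2)},\qquad
H=c'\Gamma-w\bar\Gamma-\nu I .
\]
Multiplying out gives
\[
(I+H)(I+c\Gamma)=I+c\bigl[1+c'/c-\nu+c'\lambda_1-w(k-1-\lambda_1)\bigr]\Gamma .
\]
As $q\to\infty$, the bracket tends to $2-x$, uniformly in $x$ and $t$. So for all $q$ above an absolute constant, it vanishes at some $x\in[1,3]$. We fix this $x$. Then
\[
c'=c(1-\nu/t)=\Theta(q^{-2}),\qquad \nu=\Theta(q^{-1}),\qquad w=\Theta(q^{-3}).
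\]
Let $J_t$ be the $t\times t$ all-ones matrix, and consider the symmetric matrix $M=I+H\otimes(J_t/t)$ of size $vt$. Its positive part is
\[
\relu(M)=(1-\nu/t)\bigl(I+c\Gamma\otimes(J_t/t)\bigr).
\]
Since $J_t/t$ is idempotent, $M\,\relu(M)^T=(1-\nu/t)I$. The diagonal of this identity shows that the positive part of each column has squared norm $1-\nu/t$. The negative part has squared norm
\[
\omega=(t-1)\nu^2/t^2+(v-k-1)w^2/t=O\bigl(1/(tq^2)\bigr).
\]
So $U=M/\sqrt{1-\nu/t+\omega}$ has unit columns, and
\[
\fro{I-U\,\relu(U)^T}^2=vt\Bigl(\frac\omega{1-\nu/t+\omega}\Bigr)^2\le\frac{C_1}t
\]
for an absolute constant $C_1\ge1$. The largest entry of each column of $U$ is on the diagonal. The squared distance from a column to any $e_j$ is therefore at least the sum of its squared off-diagonal entries, which is $\Omega(kc'^2/t)$. Summing over the $vt$ columns gives $\Omega(vkc'^2)=\Omega(q^3)$.

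Now take $t=\lceil C_1/\ell\rceil$, and let $q$ be the largest power of two with $vt\le m$. If $m\ell\ge C_0$ and $C_0$ is large, then $q$ is large enough for the construction and $q^4=\Theta(m\ell)$. The matrix $W=A(U\oplus I_{m-vt})$ has $2mL_0(W)\le\ell$ and $d(W)^2=\Omega((m\ell)^{3/4})$. \qed

\section{Proof of Theorem~\ref{thm:attractor}}\label{app:attractor}

We use the notation of Appendix~\ref{app:threshold} with $\beta=0$, and write $f=mL_0=\rho^2/2$. Asymptotics are as $q\to\infty$.

\paragraph{A critical point.}
For $t\in[1/2,3/2]$, take $V=0$ and
\[
U=a\Bigl(N-\frac tq(J-N)\Bigr),\qquad a=(q+1+t^2)^{-1/2}.
\]
Then $W\in\cW$, $P=aN$, and $E\in\mathrm{span}\{I,J\}$. The eigenvalues of $E$ on $\one^\perp$ and on $\one$ are, respectively,
\[
\alpha_0=a^2(1-t+t^2),\qquad \alpha_1=a^2\bigl(t^2+q(q+1)(t-1)\bigr).
\]
Choose $t$ to minimize $\rho^2=(q^2+q)\alpha_0^2+\alpha_1^2$, and call the resulting point $W^\circ$. Comparison with $t=1$ gives $\rho^2<1$. All entries of $U$ are at most $q^{-1/2}$ in absolute value.

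From $|\alpha_1|<1$ we get $t=1+O(1/q)$, so $t$ is an interior point. It follows that $(q^2+q)\alpha_0^2=1+O(1/q)$, and then $\rho^2<1$ forces $\alpha_1^2=O(1/q)$. Thus $\norm E=o(1)$.

No entry of $U$ vanishes. Near $W^\circ$ we therefore have $P=N\circ U$, and $f$ is a polynomial. At $W^\circ$ its gradient in $V$ is zero, and its gradient in $U$ is
\[
-EP-N\circ(E^TU)\in\mathrm{span}\{N,J\}.
\]
In this plane our family is an arc of the circle $\fro U^2=m$, and the gradient is orthogonal to the arc. So $\nabla f(W^\circ)=-\omega W^\circ$ for a scalar $\omega$. Taking the inner product with $W^\circ$ gives $\omega=2\ip E{I-E}/m=o(1)$.

\paragraph{The Hessian.}
The function $f+\frac\omega2\fro W^2$ differs from $f$ by a constant on $\cW$, and its gradient vanishes at $W^\circ$. For a direction $\binom\Delta\Xi$, put $X=N\circ\Delta$. The second derivative in this direction is
\[
\mathcal H=\fro{\Delta P^T+UX^T}^2+\fro{\Xi P^T}^2-2\ip E{\Delta X^T}+\omega\bigl(\fro\Delta^2+\fro\Xi^2\bigr).
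\]
The last two terms are $o(1)(\fro\Delta^2+\fro\Xi^2)$. The singular values of $P$ are $a\sqrt q=1-o(1)$ and $a(q+1)=(1+o(1))\sqrt q$.

Let $\vartheta=(q+1)/m$ and $\widetilde N=(N-\vartheta J)/\sqrt q$. This matrix annihilates $\one$ and is an isometry of $\one^\perp$. Both $P^{-T}$ and $U=(I-E)P^{-T}$ are within $o(1)$ of $\widetilde N$ in operator norm.

Put $r=X\one$, $x=X^T\one$ and $\sigma=\one^TX\one$, and let $r_\perp,x_\perp$ be the projections of $r,x$ onto $\one^\perp$. Two distinct points lie on only one line. So a term $X_{ji}N_{jk}X_{lk}N_{li}$ vanishes unless $j=l$ or $i=k$, and hence $\tr((X^TN)^2)=\norm r^2+\norm x^2-\fro X^2$. Expanding $\widetilde N$ now gives
\[
q\ip X{\widetilde NX^T\widetilde N}+\fro X^2
=\norm{r_\perp}^2+\norm{x_\perp}^2-2\vartheta\sqrt q\;r_\perp^T\widetilde Nx_\perp+\Bigl(\frac2m-\vartheta^2\Bigr)\sigma^2 .
\]
The right side is non-negative, because $\vartheta\sqrt q\le1$ and $m\vartheta^2\le2$.

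Let $\Lambda=\Delta+UX^TP^{-T}$. Since $\ip X\Delta=\fro X^2$, we conclude that $\ip X\Lambda\ge(1-o(1))\fro X^2$. Hence $\fro X\le(1+o(1))\fro\Lambda$, and so $\fro\Delta\le(2+o(1))\fro\Lambda$. The first term of $\mathcal H$ is $\fro{\Lambda P^T}^2$. For directions of unit norm we obtain
\[
1/4-o(1)\le\mathcal H\le(1+o(1))q .
\]
In particular, $W^\circ$ is a strict local minimum on $\cW$.

\paragraph{The dynamics.}
The weight update in~\eqref{eq:update} is a smooth function $\Phi(W,\beta)$ near $(W^\circ,0)$, and $\Phi(W^\circ,0)=W^\circ$. Its derivative in $W$ on the tangent space of $\cW$ is
\[
I-\frac{\zeta}{m+\zeta\omega}\,\mathcal H_{\mathrm{tan}},
\]
where $\mathcal H_{\mathrm{tan}}$ is the symmetric operator of the form $\mathcal H$ on that space. For $0<\zeta\le m/q$, this derivative has norm less than $1$. So there are $\kappa<1$ and $C'$ such that
\[
\fro{\Phi(W,\beta)-W^\circ}\le\kappa\fro{W-W^\circ}+C'\beta
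\]
for $W\in\cW$ near $W^\circ$ and small $\beta\ge0$. If $\fro{W^0-W^\circ}$ and $\beta^0$ are small, the iterates stay in this neighborhood. They converge linearly because $\beta^s$ decays geometrically. \qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

It remains to bound the infimum from below. We keep the notation of Appendix~\ref{app:threshold}. The loss controls $UP^T$, while the normalization concerns columns. The next two claims pass from the former to the latter, and both use that $U$ is square.

\begin{Claim}\label{cl:deficit}
$\sum_i\tau_i^2\le2\rho^2$.
\end{Claim}

\begin{proof}
Let $M=(U+P)/2$. Then
\[
I-MM^T=\tfrac12(E+E^T)-\tfrac14RR^T\preceq\tfrac12(E+E^T).
\]
By Weyl's monotonicity theorem, the squares of the positive eigenvalues of $I-MM^T$ sum to at most $\rho^2$. The matrix $I-M^TM$ has the same spectrum, so its positive semidefinite part $\Lambda$ satisfies $\fro\Lambda\le\rho$. Finally,
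\[
\Lambda_{ii}\ge1-\norm{M_i}^2=\tau_i-\tfrac14\norm{R_i}^2\ge\tfrac34\tau_i.
\]
Hence $\sum_i\tau_i^2\le\frac{16}9\rho^2$.
\end{proof}

\begin{Claim}\label{cl:spectral}
For every set of columns $B$ and every $\kappa\ge1$,
\[
\sum_k\bigl(\min(s_k(P_B),\kappa)^2-1\bigr)_+^2\le8\kappa^2\fro{R_B}^2+12\kappa^4\rho^2 .
\]
\end{Claim}

\begin{proof}
Split the singular value decomposition of $E$ as $E=E_0+E_1$, where $E_0$ contains the singular values above $1/2$. Then $r=\operatorname{rank}E_0\le4\rho^2$. Write $(I-E_1)^{-1}=I+F$, so that $\norm{I+F}\le2$ and $\fro F\le2\rho$.

The matrix $I-(I+F)UP^T=(I+F)E_0$ has rank $r$. For square matrices, $I-M_1M_2$ and $I-M_2M_1$ have equal rank, so $I-P^T(I+F)U$ also has rank $r$. The vectors in its kernel that are supported on $B$ form a space $\mathcal N$ of dimension at least $|B|-r$.

The map $P$ is injective on $\mathcal N$. Let $t_1\ge t_2\ge\cdots$ be its singular values there, with $Pv_k=t_ku_k$ for orthonormal systems $(v_k)$ in $\mathcal N$ and $(u_k)$. Then
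\[
1=\ip{Pv_k}{(I+F)(P+R)v_k}=t_k^2+t_k^2\ip{u_k}{Fu_k}+t_k\ip{u_k}{(I+F)Rv_k}.
\]
Put $f_k=|\ip{u_k}{Fu_k}|$ and $g_k=2\norm{Rv_k}$. We obtain $1-t_k^{-2}\le f_k+g_k/t_k$. This inequality remains true when $t_k$ is replaced by the smaller number $\min(t_k,\kappa)$. Hence
\[
\min(t_k,\kappa)^2-1\le\kappa^2f_k+\kappa g_k .
\]
We have $\sum_kf_k^2\le4\rho^2$ and $\sum_kg_k^2\le4\fro{R_B}^2$. By interlacing, $s_{k+r}(P_B)\le t_k$. So the terms of the sum in the claim with index above $r$ contribute at most $8\kappa^4\rho^2+8\kappa^2\fro{R_B}^2$. The first $r$ terms contribute at most $r\kappa^4\le4\kappa^4\rho^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bias}]
By Claim~\ref{cl:basic}(c),
\[
L_\beta(W)-L_\beta(A)\ge\frac{\rho^2+\beta\tau}{8m}.
\]
Lemma~\ref{lem:local} therefore shows that the infimum is $\Omega(1/m)$. Suppose now that $\beta>0$, and put
\[
K=\beta^{-1/3}\ge1,\qquad h=K^4(\rho^2+\beta\tau)=K^4\rho^2+K\tau .
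\]
It suffices to prove that $d(W)^2=O(h)$. Note that $K\fro Y^2\le2h$.

\medskip\noindent\textbf{Step 1: Removing heavy rows.}
Column $i$ of $P$ has sum $\norm{P_i}^2+\psi_i$, where $\norm{P_i}\le1$ and $\psi_i\le\tau_i/\beta$. By Claim~\ref{cl:deficit}, the off-diagonal entries of $PP^T$ sum to at most
\[
\sum_i(2\psi_i+\psi_i^2)\le\frac{2\tau}\beta+\frac{2\rho^2}{\beta^2}=2K^2h .
\]
Call row $j$ \emph{heavy} if the off-diagonal entries in row $j$ of $PP^T$ sum to more than $K^2$, or if $(PP^T)_{jj}>2$. The latter forces $E_{jj}<-1$. So there are at most $2h+\rho^2\le3h$ heavy rows.

Let $\widetilde P$ be $P$ with these rows replaced by zeros. The row sums of $\widetilde P\widetilde P^T$ are at most $K^2+2$, and the rows of $Q$ have unit norm. Thus
\[
\norm{\widetilde P}\le2K,\qquad \fro{P-\widetilde P}\le\sqrt{3h}+\fro Y=O(\sqrt h).
\]

\medskip\noindent\textbf{Step 2: Columns with a large diagonal entry.}
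Permute the columns so that $\delta:=\dist(P)=\fro{P-I}$. Let $G=\{i:P_{ii}\ge1/2\}$ and let $B$ be its complement, so that $|B|\le4\delta^2$. Claim~\ref{cl:anchor} with $j(i)=i$ gives
\[
\fro{P_G-I_G}^2=O(h),\qquad\text{and hence}\qquad\fro{Q_G-I_G}^2=O(h).
\]
Since $Q$ is orthogonal, $\fro{Q_{GB}}=\fro{Q_{BG}}=O(\sqrt h)$.

\medskip\noindent\textbf{Step 3: The remaining columns.}
If $B$ is empty, then $\delta^2=O(h)$ already. Otherwise let $X=\widetilde P_{BB}$. When $X$ is padded with zero rows, it is within $O(\sqrt h)$ of both $P_B$ and $Q_B$ in Frobenius norm. This has two consequences. First, comparing $P$ with permutations that fix $G$ gives
\[
\delta\le\dist(X)+O(\sqrt h).
\]
Second, Mirsky's inequality gives $\sum_k(s_k(X)-1)^2=O(h)$, and so $\sum_k(1-s_k(X)^2)_+^2=O(h)$.

For the large singular values, note that $s_k(X)\le\min(s_k(P_B),2K)$. Also, by Claim~\ref{cl:deficit},
\[
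\fro{R_B}^2\le\sum_{i\in B}\tau_i\le\sqrt{2|B|}\,\rho\le3\delta\rho .
\]
Claim~\ref{cl:spectral} with $\kappa=2K$, together with $K^2\rho\le\sqrt h$, now gives
\[
\fro{XX^T-I}^2=\sum_k(s_k(X)^2-1)^2=O(h+\delta\sqrt h).
\]
By Claim~\ref{cl:nonneg}, $\delta^2=O(h+\delta\sqrt h)$, and so $\delta^2=O(h)$. Finally, $d(W)\le\delta+\sqrt\tau=O(\sqrt h)$.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We have
\[
\fro{A^*-A}^2=\sum_k(s_k(A^*)-1)^2\le\fro{A^{*T}A^*-I}^2\le m^2\mu^2/n.
\]
For $u\in\R^m$, let $x=\relu(u-\beta\one)$ and $g(u)=\frac12\norm{Wx}^2-\ip ux$. Then
\[
\tfrac12\norm{y-\hat y}^2=\tfrac12\norm y^2+g(W^Ty).
\]
The map $u\mapsto x$ is $1$-Lipschitz and vanishes at $0$, and $\norm W^2\le m$. Hence
\[
|g(u)-g(u')|\le(1+m/2)\norm{u-u'}\bigl(\norm u+\norm{u'}\bigr)\le m\norm{u-u'}\bigl(2\norm{u'}+\norm{u-u'}\bigr).
\]
Take $u=W^T(A^*_j+\eta)$ and $u'=W^TA_j$. Then $\E\norm{u'}^2\le1$ and
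\[
\E\norm{u-u'}^2\le\fro{A^*-A}^2+m\sigma_\eta^2\le\xi^2.
\]
The result follows from Cauchy--Schwarz and $\E\norm y^2=1+n\sigma_\eta^2$.
\end{proof}

\end{document}
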